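# Exact thresholds and almost global convergence in high-gain pinning control of behaviors induced by an epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Yang, Xu, Feng and Fu in which an SIS epidemic sets the gains of pinning controllers, while the normalized synchronization errors inhibit contacts. On strongly connected weighted networks, the disease persists exactly when $\lambda r(A)>1$, for every inhibition strength $\alpha\in(0,1)$. The earlier condition was $(1-\alpha)\lambda r(A)>1$. Above the threshold, pinning a proper subset of nodes can synchronize all node dynamics with one-sided Lipschitz constant $\kappa$ if and only if $\kappa$ is below the least eigenvalue $\nu$ of the grounded Laplacian.

Our main theorem identifies the limit of the coupled system. Assume in addition that $\nu$ is simple, the gain is large, the node dynamics has a locally Lipschitz derivative, and the target is bounded and Lyapunov regular (it may be chaotic). Then all solutions from an open set of full measure converge exponentially to one endemic state, determined by a nonlinear eigenvalue problem. A second version covers weak inhibition under a spectral condition on the gains. Examples show that neither the exceptional null set nor the simplicity of $\nu$ can be removed, and that the earlier global stability theorem is false as stated.

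## 1. Introduction

An epidemic changes how people behave, and their behavior changes the epidemic. One way to describe this loop is to couple a spreading model to a synchronizing network. Li, Fu, Small and Ma [2] did so through adaptive coupling strengths, and Sun, Lou, Duan and Fu [3] developed quenched mean-field models of this kind.

Yang, Xu, Feng and Fu [1] introduced pinning controllers whose gains are proportional to the infection probabilities. Their main result [1, Theorem 3] assumes $\lambda>1/((1-\alpha)r(A))$ and a matrix inequality involving the second Laplacian eigenvalue. It asserts synchronization and global asymptotic stability of an endemic equilibrium. Extinction is obtained for $\lambda\le1/((1+\alpha)r(A))$, and the interval between the two bounds is left open.

Each half of the model is well understood in isolation. The network SIS threshold is due to Lajmanovich and Yorke [4]. Wang et al. [5, 6] proved threshold and convergence results when a node reduces its contacts according to its own infection level. For constant pinning gains, spectral criteria appear in [7], their M-matrix form in [8], and their grounded Laplacian form in [9] and the references there.

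These results do not determine the limit of the closed loop. The inhibition at node $i$ depends on the share $|e_i|^2/\sum_j|e_j|^2$ of the synchronization error. The shares sum to one however small the error is, so the coupling does not fade as the network synchronizes. One must find the *direction* along which the error tends to zero, and that direction depends on the epidemic in turn. The proof in [1] treats the inhibition as fixed.

This paper makes three contributions.

First, we locate the exact epidemic threshold and give a sharp condition for synchronization (Theorems 1 and 2). These two results adapt the comparison and spectral methods of the works above.

Second, and mainly, we prove convergence of the closed loop from almost every initial state, with the exact synchronization rate (Theorem 3). This holds for every $\lambda>1/r(A)$, for smooth node dynamics and regular targets. It requires a spectral synchronization condition, together with either weak inhibition or a large gain and a simple grounded eigenvalue. We know of no earlier valid convergence result for this closed loop.

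Third, we show that both conclusions of [1, Theorem 3] can fail under its hypotheses, so restrictions of this kind are unavoidable.

Section 2 gives the model and two lemmas. Section 3 contains the theorems, Section 4 the examples, and Section 5 the conclusions.

**Notations.** The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the induced norm of an operator. Vector inequalities are entrywise, and $r(A)$ is the spectral radius. For index sets $F,S$, the matrix $U_F$ consists of the rows of $U$ in $F$, and $M_{FS}$ is the corresponding block of $M$. For a function on an interval starting at $t_0\ge0$, put
$$\|U\|_\theta=\sup_t e^{-\theta t}|U(t)|.$$
Differential inequalities for locally Lipschitz functions hold almost everywhere.

## 2. Models and Preliminaries

### 2.1. Mathematical models

**A. Behavioral network.** Let $L=(l_{ij})$ be an irreducible $N\times N$ Laplacian, $N\ge2$. Thus $l_{ij}\le0$ for $i\ne j$, and the row sums vanish. Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let the target solve $\dot s=f(s)$. With $e_i=x_i-s$, the controlled network is
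$$\dot x_i=f(x_i)-\sum_j l_{ij}x_j-g\,d_i\rho_i e_i. \tag{1}$$
Here $g>0$ is a common gain and $D=\operatorname{diag}(d_i)\ge0$. The pinned set $S=\{i:d_i>0\}$ is nonempty, and $F$ is its complement.

**B. SIS epidemic.** Let $A\ge0$ be irreducible, $\lambda>0$ and $\alpha\in(0,1)$. The infection probabilities obey
$$\dot\rho_i=-\rho_i+\lambda(1-\alpha w_i\rho_i)(1-\rho_i)(A\rho)_i, \tag{2}$$
with a continuous input $w(t)\in[0,1]^N$. Put $R_0=\lambda r(A)$.

**C. Coupled model.** Let $E\in\mathbb R^{N\times n}$ have rows $e_i^\top$. The loop is closed by
$$w_i=w_i(E)=|e_i|^2/|E|^2. \tag{3}$$
The same formula defines $w(u)$ for a nonzero vector $u$. Note that
$$|w(E')-w(E)|_\infty\le4|E'-E|/|E|. \tag{4}$$
The state space is
$$\Omega=\{(E,\rho):E\ne0,\ \rho\in[0,1]^N,\ \rho\neq0\},$$
which is forward invariant. In [1], $A$ and $L$ belong to the same unweighted undirected graph. We allow two different weighted directed graphs.

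### 2.2. Preliminaries

**Definition 1.** We write $f\in Q(\kappa)$ if, for some positive definite matrix $P$,
$$(x-y)^\top P(f(x)-f(y))\le\kappa\,(x-y)^\top P(x-y)\quad\text{for all }x,y.$$

The class $\mathrm{QUAD}(P,\Delta,\eta)$ used in [1] lies in $Q(\kappa)$ with $\kappa=\lambda_{\max}(\Delta-\eta P^{-1})$. We assume $f\in Q(\kappa)$ throughout. Solutions then exist for all $t\ge0$, by (9) below.

**Definition 2.** For $f\in C^1$, the target $s$ is *regular* if it is bounded and $\dot y=f'(s(t))y$ has a fundamental matrix $\Theta(t)e^{\Lambda t}$ with
$$\Lambda=\operatorname{diag}(\chi_1,\dots,\chi_n),\qquad\chi_1\ge\dots\ge\chi_n,\qquad|\Theta(t)^{\pm1}|\le e^{o(t)}.$$

**Remark 1.** This is Lyapunov regularity [10]. To obtain $\Theta$ from the classical definition, take a normal basis of solutions and bound $\Theta^{-1}$ by Cramer's rule. Equilibria and periodic orbits are regular. By Oseledets' theorem [11], so is almost every orbit with respect to any compactly supported invariant probability measure.

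We use the following Perron–Frobenius facts [12]. A matrix $M$ with nonpositive off-diagonal entries has a real eigenvalue $\mu(M)$ such that all different eigenvalues have larger real part. If $M$ is irreducible, then $\mu(M)$ is simple and has positive left and right eigenvectors. In that case $\mu(M)$ increases strictly with the diagonal entries, and it is strictly smaller than $\mu$ of any proper principal submatrix. "Simple" always means algebraically simple.

Put
$$M(\rho)=L+gD\operatorname{diag}(\rho),\qquad \nu=\mu(L_{FF})\quad(F\ne\emptyset),$$
and let $u(\rho)$ be the positive unit right eigenvector of $M(\rho)$.

**Lemma 1.** *Let $F\ne\emptyset$. As $g\to\infty$, uniformly on compact sets of positive vectors $\rho$, we have $\mu(M(\rho))\to\nu$ and $|u(\rho)_S|=O(1/g)$. If $\nu$ is simple, then $u(\rho)_F$ tends to the nonnegative unit eigenvector of $L_{FF}$ for $\nu$.*

*Proof.* We have $0\le\mu(M(\rho))<\nu$. The rows of $Mu=\mu u$ in $S$ give $u_S=O(1/g)$. The rows in $F$ then show that every limit point of $(\mu,u_F)$ is an eigenpair of $L_{FF}$. Its eigenvalue is at most $\nu$, hence equal to $\nu$. ∎

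The second lemma is a form of the standard roughness property of exponential dichotomies [13]. For $U=(a,b)$ in a product of Euclidean spaces, consider
$$\dot a=(\mathcal A+\mathcal L_1)a+\mathcal L_2b+h_1,\qquad \dot b=(-g\mathcal Q+\mathcal L_4)b+\mathcal L_3a+h_2. \tag{5}$$
Here $\mathcal A$ is constant, the other data are continuous in $t$, $|\mathcal L_k|\le C_0$, and $\langle b,\mathcal Qb\rangle\ge m|b|^2$ with $m>0$.

Suppose no eigenvalue of $\mathcal A$ has real part $\theta$. Let $\Pi_\theta$ be the spectral projection for the eigenvalues with real part below $\theta$, and put $\mathcal P_\theta U=(\Pi_\theta a,b)$.

**Lemma 2.** *There are $\epsilon_0,g_1,C>0$, depending only on $\mathcal A,\theta,C_0,m$, with the following property. Suppose $|\mathcal L_1|\le\epsilon_0$, $\|h\|_\theta<\infty$, and either $g\ge g_1$ or the component $b$ is absent.*

*(i) For each prescribed $\mathcal P_\theta U(t_0)$, exactly one solution on $[t_0,\infty)$ has $\|U\|_\theta<\infty$. It satisfies*
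$$\|U\|_\theta\le C\big(e^{-\theta t_0}|\mathcal P_\theta U(t_0)|+\|h_1\|_\theta+\|h_2\|_\theta/g\big). \tag{6}$$
*If $\Pi_\theta=I$, then (6) holds for every solution, also on bounded intervals.*

*(ii) If $\|U\|_\theta=\infty$, then $e^{-\theta t}|U(t)|\to\infty$.*

*(iii) Suppose the hypotheses also hold for some $\theta'>\theta$ with $\Pi_{\theta'}=\Pi_\theta$. Then $\|U\|_{\theta'}<\infty$ implies $\|U\|_\theta<\infty$.*

*Proof.* On $[t_0,\tau]$, integrate $\Pi_\theta a$ and $b$ forward from $t_0$, and $(I-\Pi_\theta)a$ backward from $\tau$. Variation of constants gives, with $C_1=C_1(\mathcal A,\theta)$,
$$\|a\|_\theta\le C_1\big(e^{-\theta t_0}|\Pi_\theta a(t_0)|+e^{-\theta\tau}|(I-\Pi_\theta)a(\tau)|+\epsilon_0\|a\|_\theta+C_0\|b\|_\theta+\|h_1\|_\theta\big),$$
$$\|b\|_\theta\le e^{-\theta t_0}|b(t_0)|+\frac{C_0\|a\|_\theta+C_0\|b\|_\theta+\|h_2\|_\theta}{mg+\theta}.$$
Take $\epsilon_0=1/(4C_1)$ and $g_1$ large. The integral operator then contracts by a factor $1/2$ in the norm $\|a\|_\theta+4C_0C_1\|b\|_\theta$. For $\tau=\infty$, the solutions of finite norm are exactly the fixed points of the operator without the terminal term. This proves (i).

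If $e^{-\theta\tau}|U(\tau)|$ is bounded along a sequence $\tau\to\infty$, the estimate on $[t_0,\tau]$ gives $\|U\|_\theta<\infty$. This proves (ii).

For (iii), the solution of finite $\theta$-norm with data $\mathcal P_\theta U(t_0)$ also has finite $\theta'$-norm. By uniqueness it equals $U$. ∎

## 3. Main Results

### 3.1. Analysis of the epidemic system

We first treat $w$ in (2) as an arbitrary input. The distance $q$ below is Thompson's part metric, a standard tool for monotone sublinear systems.

**Lemma 3.** *(i) Let $\rho,\rho'$ solve (2) with inputs $w,w'$, and put $q=\max_i|\ln\rho_i'-\ln\rho_i|$. While $\rho,\rho'\ge\underline\rho>0$,*
$$\dot q\le-cq+\alpha\lambda\|A\|_\infty|w'-w|_\infty,\qquad c=(1-\alpha)\lambda\min_i(A\underline\rho)_i, \tag{7}$$
*where $\|A\|_\infty$ is the largest row sum.*

*(ii) Let $R_0>1$. For each constant input $w$ there is a unique positive equilibrium $\rho^w$. It is continuous in $w$ and attracts all nonzero solutions, uniformly on compact sets of nonzero initial data. With $\rho^+=\rho^{(0,\dots,0)}$ and $\rho^-=\rho^{(1,\dots,1)}$,*
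$$\rho^+/(1+\alpha)\le\rho^-\le\rho^w\le\rho^+. \tag{8}$$

*Proof.* (i) Put $\psi(y,z)=(1-\alpha zy)(1-y)$. On $[0,1]^2$ we have $\psi\ge0$, $\partial_y\psi\le-(1-\alpha)$ and $|\partial_z\psi|\le\alpha y$.

Let $i$ attain the maximum defining $q$. By symmetry, assume $\rho_i'=e^q\rho_i$. Since $\rho'\le e^q\rho$, we have $(A\rho')_i/\rho_i'\le(A\rho)_i/\rho_i$. Therefore
$$\frac d{dt}\ln\frac{\rho_i'}{\rho_i}\le\lambda\frac{(A\rho)_i}{\rho_i}\big[\psi(\rho_i',w_i')-\psi(\rho_i,w_i)\big]\le\lambda(A\rho)_i\big[-(1-\alpha)q+\alpha|w_i'-w_i|\big].$$
This gives (7).

(ii) System (2) is cooperative and its right side is nonincreasing in $w$, so the comparison principle applies [14]. Let $\pi>0$ be a Perron vector of $A$. For small $\epsilon>0$, the vector $\epsilon\pi$ is a subsolution for every input. For a constant input, the solution starting there increases to a positive equilibrium.

By irreducibility, the solutions from a compact set of nonzero vectors lie above some $\epsilon\pi$ at time $1$, and hence afterwards. Uniqueness, attraction and continuity now follow from (7).

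Finally, $\psi(y/(1+\alpha),z)\ge1-y$, so $\rho^+/(1+\alpha)$ is a subsolution for every input. Comparison gives (8). ∎

**Theorem 1.** *If $R_0\le1$, every solution of (1)–(3) has $\rho(t)\to0$. If $R_0>1$, then, uniformly on compact subsets of $\Omega$,*
$$\rho^-\le\liminf_{t\to\infty}\rho(t)\le\limsup_{t\to\infty}\rho(t)\le\rho^+.$$

*Proof.* By comparison, $\rho(t)$ lies between the solutions with inputs $(1,\dots,1)$ and $(0,\dots,0)$. The latter solves the classical network SIS model, whose solutions all tend to zero when $R_0\le1$ [4]. For $R_0>1$, apply Lemma 3(ii). ∎

**Remark 2.** The proof works for every input $w(t)$, and hence for any controller. For the network simulated in [1], the threshold is $1/8.2574\approx0.121$, whereas [1] leaves the interval $[0.0807,0.2422]$ undecided. This explains the extinction seen there at $\lambda=0.1$ and the persistence at $\lambda=0.15$.

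### 3.2. Synchronization and convergence of the controlled system

For $R_0>1$, put $\mu^\pm=\mu(M(\rho^\pm))$.

#### A. Synchronization of all solutions

**Theorem 2.** *Let $R_0>1$.*

*(i) If $0<\gamma<\mu^--\kappa$, then $|E(t)|=O(e^{-\gamma t})$, uniformly on compact subsets of $\Omega$.*

*(ii) If $\kappa>\mu^+$, then for $f(x)=\kappa x$ we have $|E(t)|\to\infty$ on a nonempty open subset of $\Omega$.*

*(iii) Let $F\ne\emptyset$. Some gain $g$ gives $E(t)\to0$ for all $f\in Q(\kappa)$ and all initial states in $\Omega$ if and only if $\kappa<\nu$.*

*Proof.* Put $z_i=(e_i^\top Pe_i)^{1/2}$. Definition 1 and the Cauchy–Schwarz inequality give
$$\dot z\le(\kappa I-M(\rho(t)))z. \tag{9}$$
By Theorem 1, eventually $\rho(t)\ge(1-\epsilon)\rho^-$. Choose $\epsilon$ so small that $\mu(M((1-\epsilon)\rho^-))>\kappa+\gamma$. Multiplying (9) by a positive left eigenvector of this matrix proves (i).

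For $f(x)=\kappa x$, the first column $y$ of $E$ solves $\dot y=(\kappa I-M(\rho))y$. It stays positive if $y(0)>0$. Eventually $\rho\le(1+\epsilon)\rho^+$, where $\epsilon$ is chosen with $\mu(M((1+\epsilon)\rho^+))<\kappa$. Multiplying by a positive left eigenvector of this matrix proves (ii).

Finally, $\mu^+<\nu$ for every $g$, and $\mu^-\to\nu$ as $g\to\infty$ by Lemma 1. This proves (iii). ∎

**Remark 3.** For $0<\kappa<\nu$, let $g_c$ be the gain at which $\mu^+=\kappa$. By (8), every $g>(1+\alpha)g_c$ synchronizes the whole class $Q(\kappa)$, while no $g<g_c$ does. The required gain is thus known within a factor $1+\alpha<2$.

#### B. Convergence to the endemic state

**Theorem 3.** *Let $R_0>1$. Let $f\in Q(\kappa)$ have a locally Lipschitz derivative, and let $s$ be regular. Assume one of the following.*

*(a) $\alpha\in(0,1)$ is arbitrary, $F\ne\emptyset$, $\nu$ is a simple eigenvalue of $L_{FF}$, $\kappa<\nu$, and $g\ge g_0$.*

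*(b) $S$ and $g$ are arbitrary subject to $\kappa<\mu^+$, and $\alpha\le\alpha_0$.*

*Here $g_0<\infty$ and $\alpha_0>0$ depend on the remaining data, but not on the initial state. Then:*

*(i) Every solution in $\Omega$ synchronizes exponentially.*

*(ii) There is exactly one $\rho^*\in(0,1]^N$ such that*
$$\rho_i^*=\lambda\big(1-\alpha\,u_i(\rho^*)^2\rho_i^*\big)(1-\rho_i^*)(A\rho^*)_i,\qquad i=1,\dots,N. \tag{10}$$

*(iii) For all initial states in a relatively open subset of $\Omega$ of full Lebesgue measure, $\rho(t)\to\rho^*$ and $w_i(E(t))\to u_i(\rho^*)^2$ exponentially, and*
$$\lim_{t\to\infty}\frac1t\ln|E(t)|=\chi_1-\mu(M(\rho^*)). \tag{11}$$

We sort the solutions by their decay rate and show that all but the slowest form a null set. The difficulty is that the Lyapunov transformation $\Theta(t)$ may be unbounded, while $w$ does not become small with $E$. The usual stable manifold argument for regular systems [10] therefore does not apply.

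Instead, we write the difference of two solutions as $BY+H$. The factor $B$ acts on the node index, commutes with the action of $\Theta$, and carries the epidemic feedback. The remainder $H$ is forced only by exponentially small terms, which absorb the growth of $\Theta$.

*Proof.* **Step 0: set-up.** In case (a), put $\varepsilon=1/g$ and $M_0=L_{FF}$. In case (b), absorb $g$ into $D$ so that $g=1$, and put $\varepsilon=\alpha\le1/2$ and $M_0=M(\rho^+)$. In case (b), the block index $F$ will stand for all nodes, and all $S$-blocks are absent.

We prove the theorem for small $\varepsilon$. The letter $C$ denotes constants independent of $\varepsilon$, of the solutions, and of the starting times.

Let
$$\mathcal R=\{\rho\in[0,1]^N:\ \rho^+/(1+2\alpha)\le\rho\le(1+\alpha)\rho^+\}.$$
For $\rho,\rho'\in\mathcal R$, in both cases,
$$|M(\rho)_{FF}-M_0|+|\rho'-\rho|/g+\alpha/g\le C\varepsilon. \tag{12}$$
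Also $d_i\rho_i\ge m>0$ for $i\in S$, with $m$ independent of $\varepsilon$.

Put $\nu_0=\mu(M_0)$ and $\gamma=(\nu_0-\kappa)/3>0$. By Lemma 1 in case (a), and by (8) in case (b), $\mu^-\to\nu_0$ as $\varepsilon\to0$. Theorem 2 then gives $|E(t)|=O(e^{-2\gamma t})$, which proves (i).

Let $\beta_1>\dots>\beta_k$ be the distinct values of $\chi_l-\operatorname{Re}\zeta$, where $1\le l\le n$ and $\zeta$ is an eigenvalue of $M_0$. Thus $\beta_1=\chi_1-\nu_0$. Fix $\sigma>0$ with
$$10\sigma\le\gamma,\qquad10\sigma\le\beta_j-\beta_{j+1}\quad(1\le j<k).$$
Distinct real parts of eigenvalues of $M_0$ then differ by at least $10\sigma$, and so do distinct $\chi_l$.

Substituting $E=X\Theta^\top$ in the error equation gives
$$\dot X=X\Lambda-M(\rho)X+\mathcal N(t,X), \tag{13}$$
where the $i$-th row of $\mathcal N\Theta^\top$ is $(f(s+e_i)-f(s)-f'(s)e_i)^\top$. For $|E|\le1$, the derivative of $\mathcal N$ in $X$ has norm at most $C|\Theta||\Theta^{-1}||E|$.

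Fix a compact set $K\subset\Omega$. There is $t_1\ge0$ such that, for $t\ge t_1$, all solutions starting in $K$ satisfy $\rho\in\mathcal R$, $|E|\le1$, and
$$\mathcal N(t,X')-\mathcal N(t,X)=\mathcal L(t)(X'-X),\qquad|\mathcal L(t)|\le e^{-\gamma t}\le\varepsilon. \tag{14}$$
Here $X'$ is either another such solution or zero, and $\mathcal L$ is the mean of the derivative along the segment from $X$ to $X'$.

For two solutions of (2) in $\mathcal R$, write $\delta=\rho'-\rho$. On $\mathcal R$, the distance $q$ is comparable to $|\delta|$, and the constant $c$ in (7) has a positive lower bound $c_0$ independent of $\varepsilon$. Put $\omega=\min(\sigma,c_0/2)$. On any interval starting at $t_0\ge t_1$, integrating (7) gives
$$\|\delta\|_\theta\le C\big(e^{-\theta t_0}|\delta(t_0)|+\alpha\|w'-w\|_\theta\big),\qquad\theta\ge-\omega. \tag{15}$$
For any vector $\delta$, abbreviate $\widehat\delta=gD\operatorname{diag}(\delta)$.

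We shall apply Lemma 2 with $(a,b)=(U_F,U_S)$. Only finitely many pairs $(\mathcal A,\theta)$ occur, and they do not depend on $\varepsilon$ or $K$. So the required smallness of $\varepsilon$ does not depend on $K$.

**Step 1: classification by decay rate.** Let $\Omega_j$ be the Borel set of initial states for which
$$|X(t)|=O(e^{(\beta_j+\sigma)t}),\qquad e^{-(\beta_j-\sigma)t}|X(t)|\to\infty. \tag{16}$$
Let $\Omega_\infty$ be the rest of $\Omega$.

By (12) and (14), equation (13) has the form (5) on $[t_1,\infty)$, with $h=0$ and $\mathcal Aa=a\Lambda-M_0a$. The real parts of the eigenvalues of $\mathcal A$ are the $\beta_j$. Lemma 2(i) gives $\|X\|_{\beta_1+\sigma}<\infty$.

Suppose $\|X\|_{\beta_j+\sigma}<\infty$. By Lemma 2(ii), either (16) holds or $\|X\|_{\beta_j-\sigma}<\infty$. In the second case, if $j<k$, Lemma 2(iii) gives $\|X\|_{\beta_{j+1}+\sigma}<\infty$. By induction, solutions from $\Omega_\infty$ have $\|X\|_{\beta_k-\sigma}<\infty$.

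With $\theta=\beta_1-\sigma$, estimate (6) shows that $K\setminus\Omega_1$ is the subset of $K$ on which $\|X\|_\theta\le Ce^{-\theta t_1}|X(t_1)|$. This set is closed. Since $K$ is arbitrary, $\Omega_1$ is relatively open.

**Step 2: $\Omega_\infty$ is null.** In case (b), $\mathcal P_{\beta_k-\sigma}=0$, so (6) forces $X=0$. Thus $\Omega_\infty$ is empty.

Consider case (a). For two solutions from $K$, put
$$a=|E_F'-E_F|,\qquad b=|E_S'-E_S|,\qquad y=|\delta||E_S|.$$
For $t\ge t_1$, with $C_2$ independent of $g$ and $K$,
$$\dot a\ge-C_2(a+b),\qquad\dot b\le-mgb+C_2(a+b)+g|D|y. \tag{17}$$
The pair $(|E_F|,|E_S|)$ satisfies the same inequalities without the last term. For large $g$, the cone $|E_S|\le|E_F|$ is therefore forward invariant, and $e^{2C_2t}|E_F|$ is nondecreasing in it.

Apply Lemma 2(iii) with a fixed $\theta<\min(\beta_k-\sigma,-2C_2)$. It shows that a solution from $K\cap\Omega_\infty$ has $|E|=o(e^{-2C_2t})$. Such a solution stays outside the cone for $t\ge t_1$, so
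$$\tfrac d{dt}|E_S|\le(2C_2-mg)|E_S|.$$

Now take two solutions from $K\cap\Omega_\infty$ with the same value of $(E_S,\rho)$ at $t_1$. By (2) and (4), $|\dot\delta|\le C|\delta|+C(a+b)/|E|$. Hence
$$\dot y\le-mgy+C(a+b+y).$$
The function $\tilde b=b+2|D|y/m$ therefore satisfies
$$\dot{\tilde b}\le-\tfrac12mg\tilde b+C(a+\tilde b),\qquad\tilde b(t_1)=0.$$
If $a(t_1)>0$, then for large $g$ we have $\tilde b\le a$ for all $t\ge t_1$. By (17), $e^{2C_2t}a$ is then nondecreasing, which contradicts the decay of $E$ and $E'$. So $a(t_1)=0$.

The image of $K\cap\Omega_\infty$ at time $t_1$ is thus a Borel graph over the variables $(E_S,\rho)$. It is null by Fubini's theorem. The time-$t_1$ map is a $C^1$ diffeomorphism onto its image, so $K\cap\Omega_\infty$ is null.

**Step 3: $\Omega_j$ is null for $2\le j\le k$.** Suppose $K\cap\Omega_j$ has positive measure. Choose a Lebesgue density point $p$ of this set that belongs to it and is interior to $\Omega$. Let $(X,\rho)$ be its solution, and put $\beta=\beta_j$ and $M=M(\rho(t))$. Constants $C_*$ may depend on $\varepsilon$, $K$ and $p$, but not on the time $t_0$ chosen below or on a second solution.

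*Eliminating the pinned rows.* Put $Y=X_F$. We construct a matrix $G(t)$ with $G_F=I$ and $|G_S|\le C/g$ such that
$$X=GY+W,\qquad\dot Y=Y\Lambda-M_1Y+R, \tag{18}$$
$$|M_1-M_0|\le C\varepsilon,\qquad|W|+|R|\le C_*e^{(\beta+\sigma-\gamma)t}. \tag{19}$$
In case (b), take $G=I$, $W=0$, $M_1=M$ and $R=\mathcal N$.

In case (a), we use the Riccati transformation of singular perturbation theory [15]. Let $G_S=\Gamma$, where
$$\dot\Gamma=-L_{SF}-M_{SS}\Gamma+\Gamma(L_{FF}+L_{FS}\Gamma),\qquad\Gamma(t_1)=0.$$
While $|\Gamma|\le1$, we have $\frac d{dt}|\Gamma|\le-mg|\Gamma|+C$. So $|\Gamma|\le C/g$ for all $t\ge t_1$. Then $W_F=0$, and direct differentiation gives
$$\dot W_S=W_S\Lambda-(M_{SS}-\Gamma L_{FS})W_S+\mathcal N_S-\Gamma\mathcal N_F.$$
Hence $\frac d{dt}|W|\le(C-mg)|W|+Ce^{-\gamma t}|X|$. For large $g$, (18) and (19) follow with
$$M_1=L_{FF}+L_{FS}\Gamma,\qquad R=\mathcal N_F-L_{FS}W_S.$$

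*Splitting the difference.* Let $(X',\rho')$ start at $p'\in K\cap\Omega_j$. Put $Z=X'-X$, $\delta=\rho'-\rho$ and $M'=M(\rho')$. We work on $[t_0,\infty)$, where $t_0\ge t_1$. Then
$$\dot Z=Z\Lambda-M'Z+\mathcal LZ-\widehat\delta X,\qquad\|Z\|_{\beta+4\sigma}+\|\delta\|_{3\sigma}<\infty. \tag{20}$$
By (4) and (15), on every interval starting at $t_0$,
$$\|\delta\|_{3\sigma}\le C|\delta(t_0)|+C\alpha\,\big\|Z\Theta^\top/|E|\big\|_{3\sigma}. \tag{21}$$

Define a matrix $B(t)$, of the same size as $G$, by
$$\dot B=BM_1-M'B-\widehat\delta G,\qquad\mathcal P_{3\sigma}B(t_0)=0,\qquad\|B\|_{3\sigma}<\infty.$$
Lemma 2 applies with $\mathcal Aa=aM_0-M_0a$. This operator has no eigenvalue with real part in $(0,10\sigma)$, so $\mathcal P_{3\sigma}=\mathcal P_{4\sigma}$. The forcing $\widehat\delta G$ has norm at most $C|\delta|$. In case (a) it is supported in the rows $S$, and in case (b) we have $g=1$. So in both cases
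$$\|B\|_\theta\le(C/g)\|\delta\|_\theta,\qquad\theta=3\sigma,\ 4\sigma. \tag{22}$$

Put $H=Z-BY$. From (18) and (20),
$$\dot H=H\Lambda-M'H+\mathcal LH+h,\qquad h=\mathcal L(BY)-\widehat\delta W-BR.$$
By (14), (16) and (19),
$$|h|\le C_*e^{(\beta+\sigma-\gamma)t}(|B|+|\delta|).$$
Therefore $\|h\|_{\beta+\sigma}\le C_*e^{-\sigma t_0}\|\delta\|_{3\sigma}$. Also $\|H\|_{\beta+4\sigma}<\infty$. Parts (iii) and (i) of Lemma 2, with the operator $\mathcal A$ of Step 1, give
$$\|H\|_{\beta+\sigma}\le Ce^{-(\beta+\sigma)t_0}|\mathcal P_{\beta+\sigma}H(t_0)|+C_*e^{-\sigma t_0}\|\delta\|_{3\sigma}. \tag{23}$$

The key identity is $BY\Theta^\top=BE_F$. Together with the lower bound in (16), it gives
$$\frac{|Z\Theta^\top|}{|E|}\le|B|+|\Theta||\Theta^{-1}|\frac{|H|}{|X|}\le|B|+C_*e^{3\sigma t}\|H\|_{\beta+\sigma}.$$
No factor involving $\Theta$ multiplies $|B|$. Inserting this in (21), and using (22) and (12), we get
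$$\|\delta\|_{3\sigma}\le C|\delta(t_0)|+C\varepsilon\|\delta\|_{3\sigma}+C_*\|H\|_{\beta+\sigma}.$$
Require $C\varepsilon\le1/4$, a condition independent of $p$ and $K$. Then fix $t_0$ so large that the last term of (23) can also be absorbed. Letting $C_{**}$ depend on $t_0$ as well, and using $Z=BY+H$, we obtain
$$\|Z\|_{\beta+4\sigma}+\|\delta\|_{3\sigma}\le C_{**}\big(|\mathcal P_{\beta+\sigma}H(t_0)|+|\delta(t_0)|\big). \tag{24}$$

*A Lipschitz bound.* By (22) with $\theta=4\sigma$, for every $\tau\ge t_0$,
$$|H(t_0)|\le|Z(t_0)|+C_{**}\Big(\max_{[t_0,\tau]}|\delta|+e^{-\sigma\tau}\|\delta\|_{3\sigma}\Big).$$
Fix $\tau$ so large that the last term can be absorbed in (24). On $[0,\tau]$ the solutions are Lipschitz in the initial state in $K$. Hence
$$\|Z\|_{\beta+4\sigma}+\|\delta\|_{3\sigma}\le C_{**}|p'-p|\qquad\text{for all }p'\in K\cap\Omega_j. \tag{25}$$

*Counting dimensions.* Since $p$ is a density point, every unit vector is a limit of vectors $(p'-p)/|p'-p|$ with $p'\to p$ in $K\cap\Omega_j$. The flow is $C^1$. So every solution $(Z,\delta)$ of the variational equation along $(X,\rho)$ is, up to a scalar factor, a locally uniform limit of the corresponding difference quotients.

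By (25), each such solution has finite norms as in (20). It satisfies the equation in (20) with $M'=M$ and $\mathcal L=\partial_X\mathcal N(t,X)$. It also satisfies (21), by passing to the limit on bounded intervals. The derivation of (24) used only these facts about $(Z,\delta)$. So (24) holds for every solution of the variational equation.

For these solutions, $B$ and $H$ depend linearly on $(Z,\delta)$. By (24), the linear map
$$(Z(t_0),\delta(t_0))\longmapsto(\mathcal P_{\beta+\sigma}H(t_0),\delta(t_0))$$
is injective on a space of dimension $Nn+N$. But $\beta_1>\beta+\sigma$, so $\mathcal P_{\beta+\sigma}$ has rank less than $Nn$. This is a contradiction.

Since $\Omega$ is a countable union of compact sets, Steps 2 and 3 show that $\Omega_1$ has full measure.

**Step 4: convergence on $\Omega_1$.** The map $\rho\mapsto\rho^{w(u(\rho))}$ is continuous and sends the box $[\rho^-,\rho^+]$ into itself. By Brouwer's theorem it has a fixed point $\rho^*$. Its fixed points are exactly the solutions of (10) in $(0,1]^N$.

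Let $\phi$ and $\ell$ be right and left eigenvectors of $M_0$ for the simple eigenvalue $\nu_0$. Normalize them by $\phi\ge0$, $|\phi|=1$ and $\ell^\top\phi=1$, and in case (a) extend them by zero on $S$. Put
$$\mu^*=\mu(M(\rho^*)),\qquad u^*=u(\rho^*)/\ell^\top u(\rho^*).$$
By Lemma 1 in case (a), and by (8) in case (b), $\mu^*\to\nu_0$ and $u^*\to\phi$ as $\varepsilon\to0$, uniformly over all fixed points. Moreover $|u_S^*|\le C/g$.

Take a solution from $K\cap\Omega_1$, and again write $M=M(\rho(t))$. Define $v(t)\in\mathbb R^N$ by
$$\dot v=-\Xi Mv,\qquad\Xi=I-v\ell^\top,\qquad v(t_1)=u^*.$$
Then $\ell^\top v\equiv1$. Put $z=v-u^*$, $\delta=\rho-\rho^*$ and $V=\Xi X$. Differentiation gives
$$\dot z=\mu^*z-\Xi Mz-\Xi\widehat\delta u^*,\qquad\dot V=V\Lambda-\Xi MV+\Xi\mathcal N. \tag{26}$$
Both $z$ and $V$ lie in the subspace $\ell^\top U=0$. On this subspace,
$$(\Xi MU)_F=M_0U_F+(I-v_F\ell_F^\top)\big[(M_{FF}-M_0)U_F+L_{FS}U_S\big].$$
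The row vector $\ell^\top M$ is bounded independently of $g$. Hence, while $|z|\le1$, both equations in (26) have the form (5) on this subspace.

For $z$, the constant operator is $\nu_0I-M_0$. Since $\nu_0$ is simple, its eigenvalues on the subspace have real part at most $-10\sigma$. The forcing has norm at most $C|\delta|$. In case (a) it is supported in $S$, because $\ell^\top\widehat\delta=0$. Lemma 2(i) gives, on bounded intervals,
$$\|z\|_\theta\le C\big(e^{-\theta t_1}|z(t_1)|+\|\delta\|_\theta/g\big),\qquad\theta=0,\ -\omega. \tag{27}$$
With $\theta=0$ and $z(t_1)=0$, (12) yields $|z|\le C\varepsilon<1$. So $v$ exists, and these estimates hold, for all $t\ge t_1$.

For $V$, the eigenvalues of the constant operator have real part at most $\beta_1-10\sigma$. The forcing is $O(e^{(\beta_1+\sigma-\gamma)t})$. Lemma 2(i) gives
$$|V|=O(e^{(\beta_1-3\sigma)t}).$$
Now $E=v\,(\ell^\top E)+V\Theta^\top$, and (16) shows that $|V\Theta^\top|/|E|=O(e^{-\sigma t})$. For large $t$ the rank-one matrix $v\,(\ell^\top E)$ is nonzero and has shares $w(v)$. By (4),
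$$|w(E)-w(u^*)|\le C|z|+C_*e^{-\sigma t}, \tag{28}$$
where $C_*$ may depend on the solution.

The constant $\rho^*$ solves (2) with input $w(u^*)$. Combining (15), (27) and (28) on $[t_1,\tau]$ gives
$$\|\delta\|_{-\omega}\le C_*+C\varepsilon\|\delta\|_{-\omega},$$
with constants independent of $\tau$. Therefore $\delta$, $z$ and $w(E)-w(u^*)$ are all $O(e^{-\omega t})$.

Let $\tilde\rho$ be any solution of (10), with eigenvector $\tilde u$ normalized like $u^*$. The constants $\delta=\tilde\rho-\rho^*$ and $z=\tilde u-u^*$ satisfy the first equation of (26), with $M=M(\tilde\rho)$, $v=\tilde u$ and $|z|\le1$. They also satisfy $|w(\tilde u)-w(u^*)|\le C|z|$. So (15) and (27) again give $\delta=O(e^{-\omega t})$, that is, $\tilde\rho=\rho^*$. This proves (ii).

It remains to prove (11). The row vector $\xi=\ell^\top X$ satisfies $X=v\xi+V$ and
$$\dot\xi=\xi\Lambda-(\ell^\top Mv)\xi+O(e^{(\beta_1-3\sigma)t}),\qquad\ell^\top Mv\to\mu^*.$$
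We may assume $|\mu^*-\nu_0|<\sigma$. The components $\xi_l$ with $\chi_l<\chi_1$ are then $O(e^{(\beta_1-3\sigma)t})$, whereas $e^{-(\beta_1-\sigma)t}|\xi|\to\infty$. Thus $\frac d{dt}\ln|\xi|\to\chi_1-\mu^*$. Since $\Theta^{\pm1}$ grow subexponentially, (11) follows. This proves (iii). ∎

**Corollary 1.** *Let $F\ne\emptyset$, let $\nu$ be simple, and fix $\alpha\in(0,1)$ and $\kappa\in\mathbb R$. The following are equivalent.*

1. *$\lambda r(A)>1$ and $\kappa<\nu$.*
2. *For every $f\in Q(\kappa)$ with locally Lipschitz derivative and every regular target, there are a gain $g$ and a vector $\rho^*>0$ such that $(E,\rho)\to(0,\rho^*)$ from almost every initial state.*

*Proof.* Theorem 3(a) shows that 1 implies 2. Conversely, take $f(x)=\kappa x$ and $s=0$. Theorem 1 forces $R_0>1$. If $\kappa\ge\nu$, then $\kappa>\mu^+$ for every gain, and Theorem 2(ii) contradicts 2. ∎

**Remark 4.** The eigenvalue $\nu$ is simple whenever the unpinned nodes induce a strongly connected subgraph. In general, its multiplicity is the number of strong components of that subgraph whose block of $L$ has least eigenvalue $\nu$. Pinning one more node in all but one of these components makes $\nu$ simple without changing its value.

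## 4. Examples

The following examples are analytic. In each, $A$ and $L$ come from one unweighted undirected graph, as in [1]. We take $n=1$, $s=0$, and $d_i=1$ on $S$. The parameters $\alpha\in(0,1)$ and $\lambda>1/r(A)$ are arbitrary.

The matrix condition of [1, Theorem 3] holds whenever $P=1$ and $\Delta-\eta<\lambda_2(L)$. This is so in all three examples. For large $\lambda$, they therefore meet all the hypotheses of that theorem.

**Example 1 ($\nu$ cannot be replaced by $\lambda_2(L)$).** Take the triangle, $S=\{1\}$ and $f(x)=2x$. Then $\nu=1<\kappa=2<3=\lambda_2(L)$. By Theorem 2(ii), the errors diverge on an open set for every gain. The argument in [1] uses the inequality $e^\top Le\ge\lambda_2|e|^2$, which fails for $e=(1,\dots,1)^\top$.

**Example 2 (simplicity cannot be dropped).** Take the path $1-2-3-4$, with $S=\{2,3\}$ and $f(x)=-x$. Then $L_{FF}=I_2$, so $\nu$ is a double eigenvalue. We show that, for all large $g$, no single endemic state attracts almost every solution.

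Let $\bar\rho=\rho^{(1,0,0,0)}$. The equilibrium equations at nodes 1 and 4 give
$$\frac{\bar\rho_1}{\bar\rho_2}<\frac{\lambda}{1+\lambda\bar\rho_2},\qquad\frac{\bar\rho_4}{\bar\rho_3}=\frac{\lambda}{1+\lambda\bar\rho_3}.$$
If $\bar\rho_2\ge\bar\rho_3$, the equations at nodes 2 and 3 would give
$$\frac1{\lambda(1-\bar\rho_2)}=\frac{\bar\rho_1+\bar\rho_3}{\bar\rho_2}<\frac{\bar\rho_4+\bar\rho_2}{\bar\rho_3}=\frac1{\lambda(1-\bar\rho_3)},$$
which is a contradiction. Hence $\bar\rho_2<\bar\rho_3$.

Let $q$ be the distance from $\rho$ to $\bar\rho$ defined in Lemma 3. Choose $q_0>0$ and $b_1,b_2,b_3$ such that
$$1/\rho_3<b_1<b_2<1/\rho_2<b_3\qquad\text{whenever }q\le q_0.$$
The ratios $y_i=e_i/e_1$ satisfy
$$\dot y_2=1+y_3-(1+g\rho_2+y_2)y_2,\qquad\dot y_3=y_2+y_4-(1+g\rho_3+y_2)y_3,\qquad\dot y_4=y_3-y_2y_4.$$
Consider the region
$$e_1>0,\qquad q\le q_0,\qquad b_2\le gy_2\le b_3,\qquad g|y_3|\le b_1\epsilon,\qquad|y_4|\le\epsilon.$$
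Fix $\epsilon>0$ small, and then take $g$ large. On the faces of the region:

- At $gy_2=b_2$, we have $\dot y_2=1-b_2\rho_2+O(1/g)>0$.
- At $gy_2=b_3$, we have $\dot y_2=1-b_3\rho_2+O(1/g)<0$.
- At $g|y_3|=b_1\epsilon$, we have $\frac d{dt}|y_3|\le\epsilon(1-b_1\rho_3)+O(1/g)<0$.
- At $|y_4|=\epsilon$, we have $\frac d{dt}|y_4|\le(b_1-b_2)\epsilon/g<0$.
- Near $q=q_0$, (7) gives $\dot q<0$, because $|w-(1,0,0,0)|_\infty\le\epsilon^2+O(g^{-2})$.

Also $\dot e_1=(y_2-2)e_1$ keeps $e_1$ positive. The region is therefore forward invariant. It has nonempty interior, and in it $\rho_3-\rho_2\ge1/b_1-1/b_2>0$. In its mirror image, $\rho_2-\rho_3$ satisfies the same bound. Solutions from the two regions cannot share a limit.

**Example 3 (the null set cannot be removed).** Take the path $1-2-3$, with $S=\{1,3\}$ and $f(x)=-x$. Theorem 3(a) applies for large $g$.

The set where $E=(y,0,-y)^\top$, $y\ne0$ and $\rho_1=\rho_3$ is invariant. On it, $w\equiv(\frac12,0,\frac12)$ and $\rho(t)\to\rho^w$. This limit differs from $\rho^*$: the equilibrium equation at node 2 determines $w_2$ from $\rho$, and $u_2(\rho^*)>0$.

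By uniqueness, $\rho^*_1=\rho^*_3$. So such solutions start arbitrarily close to $(0,\rho^*)$. Even under the hypotheses of Theorem 3, neither global attraction nor Lyapunov stability need hold.

## 5. Conclusions

For the model of [1] on strongly connected networks, the epidemic threshold is $1/r(A)$, independently of the inhibition strength. Above it, a proper pinned set can synchronize the whole class $Q(\kappa)$ exactly when $\kappa<\nu$. For smooth node dynamics, regular targets and simple $\nu$, these two conditions are also exactly what is needed for a large gain to drive almost every solution to one endemic state.

The constants $g_0$ and $\alpha_0$ in Theorem 3 are not computed explicitly. For moderate gains with strong inhibition, or for irregular targets, we prove only Theorems 1 and 2. The two-cluster controller of [1] is not treated beyond Remark 2.
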